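# A Gaussian Formula and a Coding Theorem for the Minimax Redundancy of Nonparametric Classes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The minimax redundancy of a class of sources is a channel capacity, but for most infinite-dimensional classes this capacity has been known only up to constant factors. We identify its leading term. For every class of memoryless sources, it agrees with the capacity of a white Gaussian noise channel whose inputs are the root densities, up to an explicit error term. For densities bounded above and below, the error is negligible for equicontinuous, monotone, and Besov classes, with no smoothness threshold beyond compactness. We also prove that the capacity equals, to first order, the logarithm of the number of distinguishable sources. This closes the gap between the Shannon capacity and the random coding capacity of Merhav and Feder for independent letters and for Markov chains, under mild conditions. Finally, we show that sampling and white noise have matching risks in every quadratic estimation problem over an equicontinuous class, even where Le Cam equivalence fails. As an application, we find the exact redundancy constant of Sobolev classes of densities.**

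*Index Terms*—**Universal coding, minimax redundancy, random coding capacity, Gaussian channel, less noisy channels, nonparametric estimation.**

## I. Introduction

The least worst-case redundancy of a code for $n$ letters from an unknown member of a class $\{P_\theta,\theta\in\Lambda\}$ is the capacity $C_n$ of the channel from $\theta$ to the data. For a smooth family with $k$ parameters, this quantity is well understood. Its leading term is $(k/2)\log n$ [24], the next term is a Fisher volume [8], and it counts, on a logarithmic scale, the sources that $n$ observations can tell apart [2].

Merhav and Feder [20] asked what measures the richness of a class when there is no dimension $k$. They proved that $C_n$ is essentially a lower bound on the redundancy of most sources in any class. They gave a second bound in terms of the *random coding capacity*, the logarithm of the number of randomly drawn sources that can be reliably distinguished. The two capacities agreed in their examples, one of which is a Gaussian model of growing dimension. Two questions remain. What is the value of $C_n$ for a general class, and does it still count distinguishable sources?

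The main general answers to the first question use metric entropy. Haussler and Opper [15] and Yang and Barron [27] determine the order of $C_n$ under regularity conditions. Such bounds give the leading constant when the entropy grows slowly. When $C_n$ grows like a power of $n$, as it does for the usual nonparametric classes, they lose a constant factor. See [4] for the same distinction among envelope classes, and [21] for a constant-factor characterization in the Gaussian model.

In statistics, exact constants are often obtained by reduction to white noise. Nussbaum [22] proved that sampling from $f$ is asymptotically equivalent, in Le Cam's sense, to observing $2\sqrt{nf}$ in white noise. His theorem concerns bounded losses and needs Hölder smoothness above $1/2$. At smoothness $1/2$ the equivalence is false [7].

We show that information is not subject to this threshold. Let $G_n$ be the capacity of the white noise channel with inputs $2\sqrt{nf_\theta}$, and let $M_n(\delta)$ be the largest number of sources distinguishable with error probability $\delta$. Our main conclusion is that, for a very wide range of classes and every $0<\delta<1$,

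$$C_n\sim G_n\sim\log M_n(\delta). \tag{1}$$

Since $G_n$ depends only on the Hellinger distances between the sources, the leading term of the redundancy, constant included, is a metric invariant of the class.

Section II compares $C_n$ with $G_n$ through an inequality valid for every memoryless class and every $n$. Section III shows that the Shannon and random coding capacities differ by $O(\sqrt{C_n})$ when likelihood ratios are bounded, with a logarithmic loss when they are not. Section IV places a sample between two white noise channels in the "less noisy" order, which transfers exact mean square risks without smoothness assumptions. Section V gives examples.

The proofs use interpolation between channels and the Efron–Stein inequality. Both tools are familiar from particular high-dimensional models, as is the replacement of a channel by a Gaussian one [3], [9], [17]. The usual error estimates grow with the number of observations and are useless when $C_n$ is much smaller than $n$. The main point here is that the errors can be bounded in terms of the mutual information itself.

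## II. The Gaussian Formula

Logarithms are natural, redundancies are not divided by $n$, and alphabets are standard Borel. A prior $w$ is a finitely supported distribution on $\Lambda$. We write $Q_w=\sum_\theta w(\theta)P_\theta$ and

$$d_w(\theta)=D(P_\theta\|Q_w),\qquad I_n(w)=I(\Theta;X^n),\qquad C_n=\sup_w I_n(w).$$

By the redundancy-capacity theorem, $C_n=\inf_Q\sup_\theta D(P_\theta\|Q)$ (see [16] for general alphabets).

Let $w_B$ denote $w$ conditioned on a set $B$. For any channel,

$$I_n(w_B)\le\sum_\theta w_B(\theta)d_w(\theta)\le I_n(w_B)+\log\frac1{w(B)}. \tag{2}$$

Indeed, the middle term is $I_n(w_B)+D(Q_{w_B}\|Q_w)$, and $Q_w\ge w(B)Q_{w_B}$. This is the conditioning idea behind [20] and [11].

In this section the letters are i.i.d. with density $f_\theta$ relative to a $\sigma$-finite measure $\mu$. Let $Z$ be standard white noise on $L^2(\mu)$, and define

$$Y_t=2\sqrt{t f_\Theta}+Z,\qquad G_t(w)=I(\Theta;Y_t),\qquad G_t=\sup_wG_t(w).$$

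For a given prior, only the projection of $Y_t$ on the span of finitely many root densities matters. The channel is therefore an ordinary Gaussian vector channel.

Put $\Phi(u,v)=u\log(u/v)-u+v$, so that $D(f\|g)=\int\Phi(f,g)\,d\mu$ for densities. For $\eta>0$ and a nonnegative function $g$, define

$$\tau_\eta(f,g)=\int_{\{f\notin[e^{-\eta}g,\;e^{\eta}g]\}}\Phi(f,g)\,d\mu ,$$

$$J_n(\eta)=\inf_{\mathcal G}\Big\{\log|\mathcal G|+n\sup_\theta\min_{g\in\mathcal G}\tau_\eta(f_\theta,g)\Big\}, \tag{3}$$

where $\mathcal G$ runs over finite sets of nonnegative measurable functions. This resembles the covering bound of [27], except that nothing is charged where the approximation is correct within a factor $e^\eta$.

*Theorem 1:* For every class of memoryless sources, every prior $w$, every $n\ge1$, and every $\eta>0$,

$$e^{-\eta}G_n(w)-8J_n(\eta)\le I_n(w)\le e^{\eta}\big(1+n^{-1/2}\big)\big(G_n(w)+4J_n(\eta)\big). \tag{4}$$

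The same inequalities hold for $C_n$ and $G_n$. In particular, $C_n/G_n\to1$ whenever $0<C_n<\infty$ and

$$J_n(\eta)=o(C_n)\quad\text{for every }\eta>0. \tag{5}$$

Condition (5) plays the part of Lindeberg's condition in the central limit theorem. It asks that a description of the source to fixed relative accuracy cost little compared with all that the data reveal. The class may depend on $n$.

The proof rests on a scalar inequality. For a nonnegative random variable $F$ with finitely many values, let $\operatorname{Ent}F=E\Phi(F,EF)$.

*Lemma 1:* Let $g\ge0$ be a constant, and let $\tau=E[\Phi(F,g);\,F\notin[e^{-\eta}g,e^\eta g]]$. Then

$$\operatorname{Ent}F\le e^\eta\big(2\operatorname{Var}\sqrt F+4\tau\big),\qquad 2\operatorname{Var}\sqrt F\le e^\eta\big(\operatorname{Ent}F+8\tau\big).$$

*Proof:* If $g=0$, then either $F=0$ almost surely or $\tau=\infty$. We may therefore scale so that $g=1$. Call $[e^{-\eta},e^\eta]$ the band, and put $H(u,v)=2(\sqrt u-\sqrt v)^2$. Then

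$$\operatorname{Ent}F=\min_vE\Phi(F,v),\qquad 2\operatorname{Var}\sqrt F=\min_vEH(F,v). \tag{6}$$

We have

$$\Phi(u,v)=\int_v^u\frac{u-x}{x}\,dx,\qquad H(u,v)=\int_v^u\frac{u-x}{x}\sqrt{\frac vx}\,dx .$$

Hence, when $u$ and $v$ both lie in the band,

$$e^{-\eta}H(u,v)\le\Phi(u,v)\le e^\eta H(u,v). \tag{7}$$

Now let $v=e^y$ lie in the band and let $u=e^x$ lie outside it. Taylor's formula gives

$$\Phi(u,v)=u\,(y-x)^2\int_0^1(1-z)e^{z(y-x)}dz .$$

Here $|y-x|\le2|x|$ and $e^{zy}\le e^\eta$. Together with the general inequality $H\le2\Phi$, this yields

$$\Phi(u,v)\le4e^\eta\Phi(u,1),\qquad H(u,v)\le8e^\eta\Phi(u,1). \tag{8}$$

These bounds extend to $u=0$ by continuity.

Take the minimizer of either problem in (6), and move it to the nearest point of the band. For $u$ in the band, this move increases neither $\Phi(u,v)$ nor $H(u,v)$. Use the resulting point as a candidate in the other problem, applying (7) when $F$ is in the band and (8) otherwise. This gives both claims. ■

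*Proof of Theorem 1:* Suppose first that a single function $g$ satisfies $\tau_\eta(f_\theta,g)\le\tau$ throughout the support of $w$.

Give the observer both kinds of data. Let $\mathcal D=(X^N,Y_t)$, where $N$ is Poisson with mean $\lambda$ and the two parts are independent given $\Theta$. Put

$$\Psi(\lambda,t)=I(\Theta;\mathcal D)=\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}\,I(\Theta;X^k,Y_t).$$

Differentiating the Poisson weights gives the information in one more letter:

$$\partial_\lambda\Psi=E\int\operatorname{Ent}\big(f_\Theta(x)\mid\mathcal D\big)\,\mu(dx). \tag{9}$$

Identities of this type are developed in [1], [13]. In a Gaussian channel, the derivative of mutual information in the signal-to-noise ratio is half the minimum mean square error of the input [14]. Applied conditionally on $X^k$, this gives

$$\partial_t\Psi=E\int2\operatorname{Var}\big(\sqrt{f_\Theta(x)}\mid\mathcal D\big)\,\mu(dx). \tag{10}$$

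The prior has finite support, so the terms $I(\Theta;X^k,Y_t)$ and their $t$-derivatives are continuous and uniformly bounded. Thus $\Psi$ is continuously differentiable. Both (9) and (10) decrease as data are added, so $\Psi(\cdot,0)$ and $\Psi(0,\cdot)$ are concave. They vanish at zero.

Apply Lemma 1 to the posterior law of $f_\Theta(x)$, integrate over $x$, and average over $\mathcal D$. The posterior averages to the prior, so

$$\partial_\lambda\Psi\le e^\eta(\partial_t\Psi+4\tau),\qquad\partial_t\Psi\le e^\eta(\partial_\lambda\Psi+8\tau).$$

The first inequality shows that $\lambda\mapsto\Psi(\lambda,e^\eta(n-\lambda))$ has derivative at most $4e^\eta\tau$. Integrating and using concavity,

$$\Psi(n,0)\le\Psi(0,e^\eta n)+4e^\eta n\tau\le e^\eta\big(G_n(w)+4n\tau\big). \tag{11}$$

Exchanging the roles of the two channels gives

$$G_n(w)\le e^\eta\big(\Psi(n,0)+8n\tau\big). \tag{12}$$

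For a general prior, fix $\mathcal G$ and let $\hat g$ be its best element for $f_\Theta$. In either channel,

$$I(\Theta;\text{data}\mid\hat g)\le I(\Theta;\text{data})\le I(\Theta;\text{data}\mid\hat g)+\log|\mathcal G| .$$

Apply (11) and (12) given each value of $\hat g$, average, and optimize $\mathcal G$. Both inequalities then hold for every prior, with $J_n(\eta)$ in place of $n\tau$.

Finally, $k\mapsto I_k(w)$ is nondecreasing and concave, with $I_0(w)=0$. For $N$ Poisson with mean $n$, it follows that

$$I_n(w)\ge\Psi(n,0)\ge I_n(w)\,E\min(1,N/n)\ge I_n(w)\Big(1-\frac1{2\sqrt n}\Big). \tag{13}$$

Combining (11)–(13) proves (4). ■

*Discussion:* Two features of the theorem deserve comment.

*A version for most sources:* The comparison holds source by source, for any choice of prior. Let $d_w^G(\theta)$ be the analog of $d_w(\theta)$ in the Gaussian channel. Put $\Delta_n=\sup_w|I_n(w)-G_n(w)|$, which is $o(C_n)$ under (5). Then, for every prior $w$, every coding distribution $Q$, and every $r>0$,

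$$w\big\{\theta:D(P_\theta\|Q)\le d^G_w(\theta)-\Delta_n-r\big\}\le e^{-r}, \tag{14}$$

$$\sum_\theta w(\theta)\,\big|d_w(\theta)-d_w^G(\theta)\big|\le\Delta_n+\log2. \tag{15}$$

To prove (14), call its set $B$. Since $I_n(w_B)\le\sum w_B(\theta)D(P_\theta\|Q)$, inequality (2) for the Gaussian channel gives

$$I_n(w_B)\le G_n(w_B)+\log\frac1{w(B)}-\Delta_n-r\le I_n(w_B)+\log\frac1{w(B)}-r .$$

To prove (15), apply (2) in both channels to $\{d_w>d_w^G\}$ and to its complement, and add with the weights of the two sets.

Thus no code does appreciably better than the Gaussian redundancy function on more than a small set of sources, and the mixture code attains this function.

*Scope:* Condition (5) is sufficient, and we do not claim that it is necessary. Examples C and D below show that some restriction on large likelihood ratios is needed.

## III. The Random Coding Capacity

Let $M_n(\delta)$ be the greatest length of a list of sources for which the generating entry can be identified from $X^n$ with average error probability at most $\delta$.

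The random coding capacity $C_R(n,\delta)$ of [20] is the logarithm of the greatest length for which a list drawn independently from some prior meets this requirement on average. Decoding is by maximum likelihood, and ties count as errors. Clearly $C_R(n,\delta)\le\log M_n(\delta)$.

In this section the letters need not be identically distributed. We assume any one of the following conditions.

(a) The letters are independent with densities $f_{\theta,i}$, and $f_{\theta,i}\le Kf_{\theta',i}$ for all $\theta,\theta',i$. Put $L=2+\log K$.

(b) The letters are independent, $f_{\theta,i}\le f_i^*$ for all $\theta$, and $S=\sum_{i=1}^n\int f_i^*d\mu<\infty$. Put $L=2+2\log(3S)$.

(c) The letters form a Markov chain, possibly time-varying. Its initial and transition densities, relative to a probability measure $\mu$, lie in $[\alpha,1/\alpha]$, where $0<\alpha<1$. Put

$$L=2\sum_{\ell\ge1}(1-\alpha^2)^{\ell-1}(\ell+1)\Big(2+(2\ell+4)\log\frac1\alpha\Big).$$

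*Theorem 2:* Let $v=LC_n+1$. For every $0<\delta<1$,

$$C_R(n,\delta)\ge C_n-\sqrt{\frac{2v}\delta}-\log\frac2\delta , \tag{16}$$

$$\log M_n(\delta)\le C_n+\sqrt{\frac{3v}{1-\delta}}+2\log\frac3{1-\delta}. \tag{17}$$

Under (a) or (c) with fixed constants, the two capacities of [20] are therefore asymptotically equal as soon as $C_n\to\infty$, however slowly.

Condition (b) holds for every class of independent letters on a finite alphabet $A$, with $S\le n|A|$. In that case it suffices that $C_n/\log(n|A|)\to\infty$.

The proof controls the information density $\imath=\log\big(P_\Theta(X^n)/Q_w(X^n)\big)$. Variance bounds of order $n$ are known for memoryless channels [23]. The next lemma replaces $n$ by the mutual information.

*Lemma 2:* For every prior, $E\operatorname{Var}(\imath\mid\Theta)\le L\,I_n(w)+1$.

*Proof:* We first note that

$$u\log^2u\le(2+\log_+u)\,\Phi(u,1). \tag{18}$$

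For $u\ge1$, this reduces to $(u+1)\log u\ge2(u-1)$. For $u\le1$, the function $2\Phi(u,1)-u\log^2u$ has derivative $-\log^2u$ and vanishes at $1$.

For a set $W$ of positions, let

$$j_W=\log\frac{P_\Theta(X_W\mid X_{W^c})}{Q_w(X_W\mid X_{W^c})}.$$

Then $\imath-j_W$ does not depend on $X_W$, and $Ej_W=I(\Theta;X_W\mid X_{W^c})$. If the ratio defining $j_W$ never exceeds $K$, integration of (18) gives

$$Ej_W^2\le(2+\log K)\,Ej_W. \tag{19}$$

For independent letters, apply the Efron–Stein inequality [6, Theorem 3.1] given $\Theta$. It yields $E\operatorname{Var}(\imath\mid\Theta)\le\sum_iEj_{\{i\}}^2$. Conditional independence also gives

$$\sum_iEj_{\{i\}}\le\sum_iI(\Theta;X_i\mid X^{i-1})=I_n(w).$$

This proves case (a).

In case (b), take $K=9S^2>e^2$. Write $f=f_{\Theta,i}$, and let $q$ be its conditional mean given the other letters. By (18), the points with $f\le Kq$ contribute at most $(2+\log K)Ej_{\{i\}}$ to $Ej_{\{i\}}^2$.

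The remaining points satisfy $f_i^*>Kq$. Since $y^{-1}\log^2y$ decreases for $y\ge e^2$, their contribution is at most

$$E\int_{\{f_i^*>Kq\}}q\log^2\frac{f_i^*}{q}\,d\mu\le\frac{\log^2K}{K}\int f_i^*\,d\mu .$$

The sum over $i$ is at most $1$, because $\log^2K\le3\sqrt K$. This proves case (b).

In case (c), generate the chain from independent innovations as follows. At each time a coin shows heads with probability $\alpha$. On heads, the next letter is drawn from $\mu$, regardless of the past. On tails, it is drawn from the residual transition density $(f-\alpha)/(1-\alpha)$. Given $\Theta$ and the whole path, the coins are independent, and each shows heads with probability $\alpha/f\ge\alpha^2$.

Resample the innovation at time $i$. The path changes only within $W=\{i,\dots,i+\ell-1\}$, where $i+\ell$ is the first later time with heads, or $n+1$ if there is none. Given either the old or the new path, the length $\ell$ has probability at most $(1-\alpha^2)^{\ell-1}$. The change in $\imath$ equals the change in $j_W$. The Efron–Stein inequality therefore gives

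$$E\operatorname{Var}(\imath\mid\Theta)\le2\sum_{\ell\ge1}(1-\alpha^2)^{\ell-1}\sum_{i\le n-\ell+1}Ej_{\{i,\dots,i+\ell-1\}}^2 .$$

All conditional densities of $X_W$ given $X_{W^c}$ lie in $[\alpha^{\ell+2},\alpha^{-\ell-2}]$, so (19) holds with $K=\alpha^{-2\ell-4}$. By the Markov property, omitting letters after time $n$,

$$Ej_W\le I(\Theta;X_W\mid X^{i-1},X_{i+\ell})\le I(\Theta;X_i^{i+\ell}\mid X^{i-1}).$$

By the chain rule, the sum of the last expression over $i$ is at most $(\ell+1)I_n(w)$. This proves case (c). ■

*Proof of Theorem 2:* Take a finite subclass with capacity $C'$ and a prior $w$ attaining it. Then $d_w=C'$ on the support of $w$ [12], so $\imath$ has mean $C'$ and variance at most $v$.

By Markov's inequality, an independently drawn source has likelihood at least that of the true source with conditional probability at most $e^{-\imath}$. A random list of length $M$ thus has error probability at most

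$$\Pr\{\imath\le\gamma\}+(M-1)e^{-\gamma}.$$

Choose $\gamma=C'-\sqrt{2v/\delta}$ and $M=\lceil\delta e^\gamma/2\rceil$. Each term is then at most $\delta/2$. Letting $C'\to C_n$ proves (16).

For (17), let $w$ be uniform on a list of length $M$ with success probability at least $\beta=1-\delta$. The decoding regions are disjoint, so, as in [26],

$$\Pr\{\text{correct decoding},\ \imath\le\log M-r\}\le e^{-r}.$$

Take $r=\log(3/\beta)$ and $z=\sqrt{3v/\beta}$. Lemma 2 gives $\Pr\{|\imath-d_w(\Theta)|>z\}\le\beta/3$. Hence the set

$$B=\{\theta:d_w(\theta)\ge\log M-r-z\}$$

has $w(B)\ge\beta/3$. By (2), $C_n\ge I_n(w_B)\ge\log M-2r-z$. ■

## IV. Comparison with White Noise in Statistical Inference

We return to i.i.d. letters. Theorem 1 compares the information about the whole of $\theta$. If the Gaussian signal is made linear in the density, the same interpolation compares the information about every feature of $\theta$.

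For a reference density $g$, let

$$\tilde Y_t=\sqrt t\,f_\Theta/\sqrt g+Z .$$

This amounts to observing $f_\Theta$ in white noise of local variance $g/t$.

Let $\psi$ be any bounded map from $\Lambda$ into a separable Hilbert space, and put

$$R_n=\inf_{\hat\psi}\sup_\theta E_\theta\|\hat\psi(X^n)-\psi(\theta)\|^2 .$$

For $g$ in the class, consider the corresponding minimax risk when $\tilde Y_t$ is observed and $\theta$ is restricted by $\|\log(f_\theta/g)\|_\infty\le\eta$. Let $\rho_\eta(t)$ be the supremum of this risk over $g$.

*Theorem 3:*

(i) Suppose that $ag\le f_\theta\le bg$ for all $\theta$, with $a>0$, and let $N$ be Poisson with mean $\lambda$. For every prior and every finite-valued $U$ that is independent of the data given $\Theta$,

$$I(U;\tilde Y_{\lambda/b})\le I(U;X^N)\le I(U;\tilde Y_{\lambda/a}). \tag{20}$$

(ii) Suppose that the densities are positive and that the class is compact in the metric $\|\log(f/f')\|_\infty$. For every $\eta>0$ there is $c>0$ such that

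$$\rho_\eta(e^{2\eta}n)-O(e^{-cn})\le R_n\le\rho_\eta(e^{-2\eta}n)+O(e^{-cn}). \tag{21}$$

Part (i) says that the sample lies between two Gaussian channels in the less noisy order of Körner and Marton [18].

Part (ii) transfers rates and constants. If $\rho_\eta(t)\sim\kappa_\eta t^{-\beta}$ and $\kappa_\eta\to\kappa>0$ as $\eta\to0$, then $R_n\sim\kappa n^{-\beta}$. The target $\psi$ may be the density, a derivative, or a nonlinear functional such as the entropy. The hypothesis covers Hölder balls of every positive exponent, with densities bounded away from zero.

*Proof:* Put $\mathcal D=(X^N,\tilde Y_t)$ and $\Psi(\lambda,t)=I(U;\mathcal D)$. Let $\bar f=E[f_\Theta\mid\mathcal D]$ and $\bar f_U=E[f_\Theta\mid\mathcal D,U]$. Since $\Psi=I(\Theta;\mathcal D)-I(\Theta;\mathcal D\mid U)$, the arguments for (9) and (10) give

$$\partial_\lambda\Psi=E\int\Phi(\bar f_U,\bar f)\,d\mu,\qquad\partial_t\Psi=E\int\frac{(\bar f_U-\bar f)^2}{2g}\,d\mu .$$

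Both conditional means lie in $[ag,bg]$. Also, $\Phi(u,v)=(u-v)^2/(2\xi)$ for some $\xi$ between $u$ and $v$. Hence

$$b^{-1}\partial_t\Psi\le\partial_\lambda\Psi\le a^{-1}\partial_t\Psi .$$

Integration along the segments from $(\lambda,0)$ to $(0,\lambda/b)$ and to $(0,\lambda/a)$ proves (20).

To pass to mean square error, we use the perturbation argument that links this order to $\chi^2$-divergence [19]. Let $\psi$ be real with prior mean zero, and let $U=\pm1$ with $\Pr\{U=1\mid\Theta\}=(1+\epsilon\psi(\Theta))/2$. For any observation,

$$I(U;\text{data})=\frac{\epsilon^2}2\,E\big(E[\psi(\Theta)\mid\text{data}]\big)^2+O(\epsilon^4).$$

Letting $\epsilon\to0$ in (20) orders the three Bayes risks. Summing over coordinates extends this to Hilbert-valued $\psi$.

In each experiment, the minimax risk is the supremum of these Bayes risks. Indeed, estimators may be restricted to a ball containing the range of $\psi$. They then form a weakly compact convex set in $L^2$ of a dominating probability measure. Each risk is convex and weakly lower semicontinuous on this set, so the minimax theorem applies. The three minimax risks are therefore ordered as well.

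For the lower bound in (21), restrict the class to the $\eta$-neighborhood of any $g$. A Poisson sample of mean $e^\eta n$ contains at least $n$ letters, except with exponentially small probability. Apply the ordering with $a=e^{-\eta}$.

For the upper bound, compactness implies that sufficiently small $L^1$ distance within the class forces $\|\log(f/g)\|_\infty\le\eta$. Take a fine finite $L^1$ net. Use the first $\lfloor(1-e^{-\eta/2})n\rfloor$ letters to select the net point $g$ that best fits the empirical frequencies of the finitely many sets $\{g'>g''\}$, with $g',g''$ in the net. By Hoeffding's inequality, the true density lies in the $\eta$-neighborhood of $g$, except with exponentially small probability.

With a similar exception, the remaining letters supply a Poisson sample of mean $e^{-\eta}n$. Apply the ordering with $b=e^\eta$. ■

## V. Examples

### A. Equicontinuous, Monotone, and Besov Classes

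Let $\mu$ be a probability measure, and suppose that $0<a\le f_\theta\le b$. Then Theorem 2 applies with $K=b/a$, and (1) follows once $C_n\to\infty$ and (5) holds.

If the class is totally bounded in the uniform norm, a finite net makes $\tau_\eta$ vanish, so $J_n(\eta)$ is bounded in $n$. For an infinite class, $C_n\to\infty$. Hence (1) holds for every infinite equicontinuous class on a compact space, whatever its modulus of continuity.

Continuity is not required either. Suppose that the $\epsilon$-entropy of the class has order $\epsilon^{-\gamma}$ both in $L^2$ and in $L^r$ for some $r>2$. Outside the band we have $|f-g|\ge a(1-e^{-\eta})$, and everywhere $\Phi(f,g)\le(f-g)^2/a$. Thus $\tau_\eta(f,g)\le c_\eta\|f-g\|_r^r$, and an $L^r$ net gives

$$J_n(\eta)=O\Big(\inf_\epsilon\{\epsilon^{-\gamma}+n\epsilon^r\}\Big)=O\big(n^{\gamma/(r+\gamma)}\big).$$

On the other hand, $C_n$ has order $n^{\gamma/(2+\gamma)}$ [27]. Therefore (5) and (1) hold.

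With $a<1<b$, this entropy condition is satisfied in the following cases.

- Monotone densities on $[0,1]$, and densities with a given positive bound on their variation, have $\gamma=1$ [25].
- Densities on $[0,1]^d$ in a Besov ball $B^s_{p,q}$ centered at the uniform density have $\gamma=d/s$, provided that $s>d(1/p-1/2)_+$ [10].

The last inequality is exactly the condition for compact embedding in $L^2$. Being strict, it also gives compact embedding in some $L^r$ with $r>2$.

### B. The Exact Constant for Sobolev Classes

Fix an integer $s\ge1$, a radius $R>0$, and $0<a<1$. Let $\Lambda$ consist of the periodic densities on $[0,1]$ with $f\ge a$ and $\|f\|_s^2=\int(f^{(s)})^2\le R^2$. We show that

$$C_n\sim s\left(\frac{2s+1}{2s}\cdot\frac{Vn}{\pi^{2s}}\right)^{1/(2s+1)}, \tag{22}$$

where

$$V=\sup_{g\in\Lambda}\big(R^2-\|g\|_s^2\big)\Big(\int_0^1g^{-1/(2s)}\Big)^{2s}.$$

The integral takes the place of the Fisher volume in the parametric formula. For $s=1$, the redundancy is asymptotic to $(3Vn/2\pi^2)^{1/3}$.

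We use two classical facts. The first is water-filling [12]. Suppose that the input $x$ of the channel $\sqrt n\,x+Z$ is confined to an ellipsoid with semi-axes $\alpha_j\sim Aj^{-s}$. Its capacity is then asymptotic to

$$s\,m,\qquad m=\Big(\frac{2s+1}{2s}\,nA^2\Big)^{1/(2s+1)}. \tag{23}$$

For the upper bound, maximize $\frac12\sum_j\log(1+n\sigma_j^2)$ subject to $\sum_j\sigma_j^2/\alpha_j^2\le1$. About $m$ coordinates are active, with $1+n\sigma_j^2\approx(m/j)^{2s}$.

For the lower bound, take independent Gaussian coordinates with these variances. Their squared ellipsoidal norm $T^2$ has mean $1$ and variance $O(1/m)$. Condition on $\lceil T/(1+\epsilon)\rceil$, which has bounded entropy and second moment tending to $1$. Dilating an input set by $c\ge1$ multiplies its capacity by at most $c^2$. The hard constraint thus costs at most a factor $(1+\epsilon)^2+o(1)$.

The second fact is Weyl's law [5]. Let $\mathcal H$ be the periodic Sobolev space of mean-zero functions, with norm $\|\cdot\|_s$, and let $g$ be positive and continuous. A ball of radius $r$ in $\mathcal H$, viewed in $L^2(dx/g)$, is an ellipsoid with

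$$\alpha_j\sim r\,(\pi j)^{-s}\Big(\int g^{-1/(2s)}\Big)^s. \tag{24}$$

By interlacing, the same holds in every closed subspace of finite codimension.

Now apply (20) with $U=\Theta$, together with (13). Any subclass lying within a factor $e^{\pm\eta}$ of $g$ has capacity within a factor $e^{\pm\eta}(1+o(1))$ of its Gaussian capacity in $L^2(dx/g)$.

For the lower bound in (22), mixing $g$ slightly with the uniform density lets us assume that $\min g>a$ and $\|g\|_s<R$. Consider the functions $h\in\mathcal H$ that are orthogonal to $g-1$, have no Fourier frequencies below $k$, and satisfy $\|h\|_s^2\le R^2-\|g\|_s^2$. For large fixed $k$ they are uniformly small, so $g+h$ belongs to $\Lambda$ and lies within a factor $e^{\pm\eta}$ of $g$. Formulas (23) and (24) give the lower bound.

For the upper bound, fix $g\in\Lambda$ and write $f-1=c(g-1)+h$, with $h$ orthogonal to $g-1$ in $\mathcal H$. On $\Lambda$, uniform convergence implies weak convergence in $\mathcal H$. Hence $g$ has a uniform neighborhood on which

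$$\|\log(f/g)\|_\infty\le\eta,\qquad\|h\|_s^2\le R^2-\|g\|_s^2+\eta .$$

The Gaussian output coordinate in the direction of $g-1$ carries $O(\log n)$ nats. The remaining coordinates depend only on $h$, and their capacity is bounded by (23) and (24).

Finitely many such neighborhoods cover $\Lambda$. The capacity of a finite union exceeds the largest of its capacities by at most the logarithm of the number of sets. Letting $n\to\infty$ and then $\eta\to0$ completes the proof of (22).

### C. Arbitrarily Varying Sources and Noisy Functions

Consider a finite-alphabet arbitrarily varying source with finitely many states and positive transition probabilities. Restrict its state sequence to any set whatever. Condition (a) holds, so for fixed $\delta$,

$$C_R(n,\delta)=C_n+O\big(\sqrt{C_n}+1\big)$$

uniformly over all such sets. This includes every class of binary functions observed through a binary symmetric channel with crossover probability $0<p<1/2$, regardless of its VC dimension.

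The Gaussian formula can fail for noisy functions. Take all binary functions on $k$ equiprobable inputs, and let a letter be an input together with its noisy label. As $k\to\infty$ with $n$ fixed,

$$\frac{C_n}n\to\log2-h(p),\qquad\frac{G_n}n\to1-2\sqrt{p(1-p)},$$

where $h$ is the binary entropy. These limits are the maxima of (9) and (10) in the absence of data, and independent fair function values attain them. They differ, so bounded likelihood ratios alone do not imply $C_n\sim G_n$.

### D. Rare Revealing Letters

For $n\ge2$ and $1\le j\le n$, let source $j$ emit the letter $j$ with probability $1/n$, and the letter $0$ otherwise. The induced channel is an erasure channel, so

$$C_n=\big(1-(1-1/n)^n\big)\log n .$$

After subtracting a common vector, each Gaussian input has energy $4$. Thus $G_n\le2$, and the term $J_n$ cannot be removed from (4).

The all-zero string has probability at least $1/4$ under every source, so $M_n(\delta)=1$ for $\delta<1/8$. Yet condition (b) holds with $S\le2n$. For alphabets of polynomial size, the requirement $C_n/\log n\to\infty$ is therefore the exact growth condition that guarantees agreement of the two capacities.
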